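# Attention over its own answers: from memorization to generalization in the exponential Hopfield network

Claude

*Autonomous unpublished manuscript*

## Abstract

**An exponential Hopfield network whose keys are noisy examples of unseen archetypes is a softmax attention layer. When the archetypes are exponentially many in the number $N$ of neurons, the softmax must be so sharp that it returns a single training example. We ask what happens if the layer then stores its own answers as new keys, and we solve this process rigorously for a fixed odd number of examples per class. The outcome depends on the number $n$ of queries per class answered between two updates of the memory. For $n\ll\sqrt N$ the memory locks on a vote of three examples. For $\sqrt N\ll n\ll N/\ln^3N$ it follows a deterministic recursion on the triangular faces of a polytope, and reaches the exact majority vote in a number of rounds independent of $N$. With no labels, and one extra example per class, the number of learnable archetypes rises from $\exp(c\sqrt N)$ to $\exp(cN)$.**

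## 1 Introduction

Hopfield networks with exponential interactions store exponentially many patterns [2,3], and their update is a layer of softmax attention [4]. Hebbian networks can also retrieve what they have never stored: given $M$ noisy examples of quality $r$ for each of $K$ archetypes, they can recover the majority vote of the examples [5,6].

Alemanno [1] recently examined whether the two abilities can be combined, using the unlabelled examples as keys. According to that signal-to-noise analysis, the inverse temperature $\beta$ must be at least of order $\ln K/N$ for the right class to be selected. The examples of that class are pooled only while
$$x:=\beta\sqrt{N(1-r^2)}\lesssim\sqrt{2\ln M}.$$
The two conditions are compatible up to $K=\exp(c\sqrt N)$. Far beyond this load the layer returns the nearest example, whose overlap with the archetype is $r$. Restoring the pooling with real data would take about $e^{x^2/2}$ examples per class.

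In [1] the keys are data, or slots fitted to data. In practice outputs often come back as inputs: a generating transformer attends to its own tokens, and models are retrained on what they produce. We therefore let the layer store its answers, and ask three questions: (i) whether a layer that memorizes can learn anything from itself; (ii) how much it learns, and at what load; (iii) whether it matters how often the memory is updated.

One might expect a lookup table to return only what it already contains. However, one query in about
$$n_c:=\min(x^2,\sqrt N)$$
falls between several keys and is answered with the majority of three of them. Once stored, a more accurate answer takes all the attention of later queries, because it is closer to every one of them. The loop thus recombines keys and selects among them. If the memory is updated after batches of $n\ll n_c$ queries per class, the first improved key has no partners and learning stops at overlap $(3r-r^3)/2$. In a range of batches $n\gg n_c$, the process continues until it reaches the full majority vote. This holds up to the exponential load at which a query stops finding its class at all.

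Retraining on synthetic data is mostly known to degrade models [7], and Shi et al. [8] observe that it drives diffusion models from generalization to memorization, the reverse of what we find. Improvement has been proved with an external curator or fresh real data [9,10], and for pseudo-labelling with linear classifiers [11]. Hebbian reinforcement of a network's own attractors was proposed as an optimization heuristic in [12]. Three-pattern mixtures go back to [13], and ties between memories are studied, for fixed keys, in [14]. Building a large majority from small gates is Valiant's amplification idea [15,16]. There the inputs of a gate are chosen freely, whereas the softmax can combine only certain triples of keys. Our main combinatorial point is that these triples always suffice.

## 2 Setting

The data and the layer are those of [1]. The new element is that the set of keys grows: the layer answers a batch of queries from all classes, stores the answers, and repeats. It is never told the class of a key or of a query.

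**Definition 1 (Dataset).** A *copy of quality* $s$ of a vector in $\{\pm1\}^N$ is obtained by flipping each entry independently with probability $(1-s)/2$. The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform. The examples $\eta^{\mu1},\dots,\eta^{\mu M}$ are independent copies of $\xi^\mu$ of quality $r\in(0,1)$, with $M\ge3$ odd. The *prototype* of class $\mu$ is $\operatorname{sign}\sum_a\eta^{\mu a}$.

**Definition 2 (Attention layer).** Given a set of keys $\mathcal K\subset\{\pm1\}^N$, the *answer* to a query $\sigma$ is the sign of the field
$$H_i=\sum_{k\in\mathcal K}e^{\beta k\cdot\sigma}k_i,\qquad \operatorname{sign}0:=1. \tag{1}$$

**Definition 3 (Self-training).** Each class has a *source* $\zeta^\mu$, an independent copy of $\xi^\mu$ of quality $q_0\in(0,1]$, which is not stored. Its queries are independent copies of $\zeta^\mu$ of quality $q_1\in(0,1)$, and $q:=q_0q_1$. The set $\mathcal K_0$ consists of the examples. In round $s+1$, the layer with keys $\mathcal K_s$ answers $n$ queries per class, and $\mathcal K_{s+1}$ is the union of $\mathcal K_s$ with these answers.

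After $t$ rounds the layer receives a *test query*, a fresh copy of $\xi^1$ of quality $q$. We write $m_t$ for the overlap of its answer with $\xi^1$, i.e. their scalar product divided by $N$.

**Definition 4 (Limit).** We let $N\to\infty$ with $M,r,q_0,q_1$ and $\epsilon\in(0,1)$ fixed, assuming
$$\beta=O(1),\qquad n\le N,\qquad 1\le t\ll\frac{\beta N}{\ln N}, \tag{2}$$
$$\ln K\le(1-\epsilon)N\,\mathcal C(\beta),\qquad \mathcal C(\beta):=\max_{0\le b\le\beta}\,(b\,rq-\ln\cosh b). \tag{3}$$
We also assume $\beta\notin\mathcal B_N$, where $\mathcal B_N$ is the set of Lebesgue measure $O(N^{-3})$ given by Lemma 3. The constants $c,C>0$ do not depend on $N$ and may change from line to line.

**Definition 5 (Rules).** A *rule* is an odd, non-decreasing function $f:\{\pm1\}^M\to\{\pm1\}$, and $L$ is the number of rules. Applied pixel by pixel to the examples of a class, a rule gives a key $f(\eta)$. Let $\mathcal U$ be the set of the $d=2^{M-1}$ patterns $u\in\{\pm1\}^M$ with positive sum. We regard a rule as a vertex of the cube $\{\pm1\}^{\mathcal U}$. If $u$ has $j$ minus signs, set
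$$\pi_u:=p^{M-j}(1-p)^j-p^j(1-p)^{M-j}>0,\qquad p=\tfrac{1+r}2 .$$
The *quality* of $f$ is $r(f):=\langle f,\pi\rangle$. The examples are the rules $u\mapsto u_a$, and the prototype is $\mathrm{Maj}=(1,\dots,1)$.

For $q_0=1$ the queries are fresh examples. For $q_0=r$ they are corruptions of one held-out example, so the whole process uses $M+1$ real examples per class.

Condition (3) is the binary version of the random-energy condition [3] under which the right class outweighs all the others. For $\beta\to0$ and $q=r$ it reduces to the crosstalk edge of [1, Remark 2]. For $\tanh\beta\ge rq$ we have $\mathcal C(\beta)=I(rq)$, where
$$I(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m).$$

Rules make the problem finite-dimensional. Fix a class, and put pixel $i$ in *cell* $u\in\mathcal U$ if $(\eta^1_i,\dots,\eta^M_i)=\varepsilon_iu$ with $\varepsilon_i=\pm1$. Let $N_u$ be the size of the cell and $Y_u$ the sum of $\varepsilon_i\sigma_i$ over it. The *level* of a rule under the query $\sigma$ is then
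$$f(\eta)\cdot\sigma=\langle f,Y\rangle,\qquad \mathbb E\,Y=Nq\pi. \tag{4}$$
With probability at least $1-Ce^{-cN}$ all $N_u\ge cN$. Distinct rules then give keys at Hamming distance at least $cN$, and we identify rules with keys. By the law of large numbers, the overlap of $f(\eta)$ with the archetype tends to $r(f)$.

## 3 Analysis of the self-training

By (4), a difference in quality produces a difference of order $N$ in level. A query therefore sees only the best keys of its class, and it ranks them by a random linear function. Usually this function singles out a vertex of their convex hull. We will show that new keys arise, to leading order, from the triangular faces.

We first solve the resulting deterministic recursion. We then show that the classes evolve independently, estimate the law of one answer, and combine the three steps in Proposition 4.

Call a nonempty set $E$ of rules *symmetric* if it is invariant under permutations of the $M$ variables. A *triangle* of $E$ is a triple that is exactly the set of maximizers over $E$ of some affine function. We write $\operatorname{maj}(f,g,h)$ for the coordinatewise majority, which is again a rule.

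**Lemma 1 (quality of rules).** *Maj is the unique rule of highest quality. Every rule other than an example has quality greater than $r$. If $E$ is symmetric, all coordinates of $\sum_{k\in E}k$ are positive.*

*Proof.* The first claim follows from $\pi>0$. For $1\le j<M/2$, let $\mathcal W_j(f)$ be the family of $j$-sets $S$ such that $f=-1$ on the pattern whose minus signs are at $S$. Since $f$ is odd and monotone, any two such sets intersect. The Erdős–Ko–Rado theorem [17] gives
$$|\mathcal W_j(f)|\le\binom{M-1}{j-1}=\frac jM\binom Mj .$$
The quality is a strictly decreasing function of each $|\mathcal W_j(f)|$, and the examples attain all these bounds. Any other rule has $\mathcal W_1=\emptyset$, because $\{a\}\in\mathcal W_1(f)$ forces $f(u)=u_a$. This proves the second claim. Finally, at a pattern with $j$ minus signs, the fraction of permuted versions of $f$ that equal $-1$ is at most $j/M<1/2$. ∎

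**Lemma 2 (triangles and rectangles).**

*(a) Any three vertices of a cube are affinely independent. A plane contains at most four, and four coplanar vertices can be labelled so that $f+f'=g+g'$.*

*(b) Let $f,g,h\in E$ with $\operatorname{maj}(f,g,h)\notin\{f,g,h\}$, and let $D=\{u:f_u\ne g_u\}$. Let $\ell$ be linear with $\ell(f)\ge\ell(g)\ge\ell(h)$. Suppose that every other $k\in E$ satisfies one of the following:*

- *$\ell(k)<\ell(h)$;*
- *$\ell(k)<\ell(f)=\ell(g)$, and $k|_D$ equals $f|_D$ or $g|_D$.*

*Then $\{f,g,h\}$ is a triangle of $E$.*

*Proof.* (a) The vertices lie on a sphere, so no three are collinear. Some pair of coordinates is injective on a given plane, so the plane contains at most four vertices. Four coplanar vertices form a convex quadrilateral, whose diagonals meet at
$$\lambda f+(1-\lambda)f'=\lambda'g+(1-\lambda')g',\qquad 0<\lambda,\lambda'<1.$$
The coordinates of modulus one of this point are those where $f=f'$, and also those where $g=g'$. On the others $(2\lambda-1)f=(2\lambda'-1)g$. Since $g\ne f,f'$, this forces $\lambda=\lambda'=1/2$.

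(b) Since the majority is not $f$, there is a coordinate $u$ where $f$ differs from both $g$ and $h$. Put $\varphi_f(k)=(1+k_uf_u)/2$, define $\varphi_g$ likewise, and set
$$\ell'=\ell-[\ell(f)-\ell(h)]\,\varphi_f-[\ell(g)-\ell(h)]\,\varphi_g .$$
Then $\ell'=\ell(h)$ at $f,g,h$, and $\ell'\le\ell$ on $E$, which settles the keys of the first kind. A key of the second kind has $\varphi_f+\varphi_g=1$, so it is lowered as much as $f$ and ends strictly below $\ell(h)$. ∎

Let $E_0$ be the set of examples, and let $E_{s+1}$ consist of the rules of highest quality in
$$E_s\cup\{\operatorname{maj}(f,g,h):\ \{f,g,h\}\text{ a triangle of }E_s\}. \tag{5}$$
Each $E_s$ is symmetric. We denote the common quality of its members by $r_s$, so that $r_0=r$.

**Proposition 1 (convergence to the majority vote).** *There is a finite $t_*=t_*(M,r)$ such that $r_0<r_1<\dots<r_{t_*}$ and $E_s=\{\mathrm{Maj}\}$ for $s\ge t_*$. Moreover,*
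$$r_{s+1}\ge\tfrac12(3r_s-r_s^3)\qquad\text{whenever }3^{s+1}\le M. \tag{6}$$

*Proof.* There are finitely many rules, so for the first claim it suffices to find an improving triangle whenever $E=E_s\ne\{\mathrm{Maj}\}$. By Lemma 1 the only symmetric singleton is $\{\mathrm{Maj}\}$. Hence the convex hull of $E$ has an edge $[f,g]$. Let $D=\{u:f_u\neq g_u\}$ and
$$G(k)=\sum_{u\in D}\pi_uk_u .$$
Since $2G(f)=-2G(g)=r(f)-r(g)=0$, every $k\in E$ satisfies
$$r(\operatorname{maj}(f,g,k))=r_s+G(k).$$
By Lemma 1, $\sum_{k\in E}G(k)>0$.

Project the hull along $f-g$. The edge becomes a vertex of the projected polytope. The function $G$ passes to the quotient, vanishes at this vertex, and is positive somewhere. As in the simplex method, it therefore increases along some edge leaving the vertex. The preimage of that edge is a two-dimensional face containing $f$, $g$ and some $h\in E$ with $G(h)>0$.

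If this face had a fourth vertex, Lemma 2(a) would make it a parallelogram with side $[f,g]$. Then $h|_D=\pm f|_D$ and $G(h)=0$, a contradiction. So $\{f,g,h\}$ is an improving triangle.

For (6), choose $f\in E_s$ depending on as many variables as possible. By induction this number is at most $3^s$. Thus $E_s$ contains two permuted versions $g,h$ of $f$ such that the three depend on disjoint blocks of variables. The members $k\in E_s$ that agree with $f,g,h$ wherever these are unanimous form the set of maximizers of a linear function. We claim that they are only $f,g,h$.

Suppose that such a $k$ ignores one variable in each block. Choose an input at which these three variables are pivotal for $f$, $g$ and $h$. Switching all three from $-1$ to $+1$ reverses a unanimous vote without changing $k$, which is impossible. So $k$ depends on a whole block, say that of $f$, and by maximality on nothing else. Any input to that block extends to a unanimous one, whence $k=f$.

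The triple is therefore a triangle. Its three members make independent errors, so their majority has quality $(3r_s-r_s^3)/2$. ∎

To neglect the other classes we must exclude near-cancellations in (1). This is the only reason for the exceptional temperatures.

**Lemma 3 (size of the field).** *There are a constant $A=A(M)$ and sets $\mathcal B_N$ of measure $O(N^{-3})$ with the following property. Let $\beta\notin\mathcal B_N$, and take a sum of at most $L$ terms $\pm e^{\beta s}$ with integer levels $|s|\le N$. If the terms of some level $s_*$ do not cancel, the sum has modulus at least $N^{-A}e^{\beta s_*}$.*

The proof is in Appendix A. Fix a small $\gamma>0$, and call a query *typical* if $|\langle f,Y\rangle-Nq\,r(f)|\le\gamma N$ for all rules $f$. By Hoeffding's inequality this has probability at least $1-Ce^{-cN}$. For small $\gamma$, rules of different quality then have levels at least $\gamma N$ apart.

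The *isolated process* of a class is the self-training run with its own examples and queries only. Suppose that its keys are rules and the query is typical. By Lemma 1 the examples lie below all other keys. They are odd in number, so they cannot cancel level by level. Lemma 3 gives, at every pixel,
$$|H_i|\ge N^{-A}e^{\beta N(rq-\gamma)}. \tag{7}$$
The answer is then a weighted vote of rules with no zero field, hence a rule. By induction, all keys are rules as long as all queries are typical.

**Proposition 2 (the classes decouple).** *With probability tending to one, all queries of class 1, including the test query, receive the same answers as in the isolated process. Also with probability tending to one, the prototype is a fixed point of the trained layer if the isolated process has stored it.*

*Proof.* At exponential load many classes receive wrong answers, and these are stored too. We must show that they do not spread.

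Let $b=\min(\beta,\operatorname{artanh}rq)$ be the maximizer in (3). Then $b\ge c\beta$ and, by concavity, $\mathcal C(\beta)\ge cb$. Put $\theta=rq-2\gamma$ and
$$\psi(k,\sigma)=\min\{1,e^{b(k\cdot\sigma-\theta N)}\}.$$
For fixed $k$, uniform $\sigma$ and small enough $\gamma$, condition (3) gives
$$K\,\mathbb E\,\psi(k,\sigma)\le e^{-\epsilon N\mathcal C(\beta)+2\gamma bN}\le e^{-c\beta N}. \tag{8}$$
If a set of keys has $\sum_k\psi(k,\sigma)<1$, all their levels are below $\theta N$. Since $b\le\beta$, their total weight in (1) is then below $e^{\beta\theta N}$. This is smaller than (7), because $\beta N\gg\ln N$.

Let $\psi_\mu(k)$ be the mean of $\psi(k,\sigma)$ over a query of class $\mu$, given its source. For fixed $k$ these are independent variables in $[0,1]$ whose means sum to at most one, so $\mathbb E\exp\sum_\mu\psi_\mu(k)\le e^{e-1}$. A union bound over the $2^N$ possible keys shows that the event
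$$\Omega=\Big\{\sum_\mu\psi_\mu(k)\le N\ \text{ for all }k\in\{\pm1\}^N\Big\}$$
has probability tending to one.

Call a class *spoiled* once one of its answers differs from the isolated one. Let $S_s$ be the number of spoiled classes after round $s$, and $J_s$ the set of all answers they have received, so that $|J_s|\le ntS_s$. Every key of $\mathcal K_s$ lies in $J_s$ or belongs to an isolated process. A new query $\sigma$ can therefore spoil an unspoiled class in only three ways.

1. The isolated process of the class has met an empty cell or an atypical query. This has probability at most $Cnte^{-cN}$.
2. The isolated keys of the other classes have $\sum\psi\ge1/2$. They are independent of $\sigma$, so by (8) this has probability at most $2(M+nt)e^{-c\beta N}$.
3. The keys of $J_s$ have $\sum\psi\ge1/2$. On $\Omega$, the conditional probabilities of this event, given the sources and the past, sum over the classes to at most $2N|J_s|$.

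Thus $v_s=\mathbb E[1_\Omega S_s]/K$ satisfies $v_0=0$ and, for large $N$,
$$v_{s+1}\le N^5\,(v_s+e^{-c\beta N}).$$
By (2), $v_t\le e^{-c\beta N}$ with a smaller $c$. By symmetry, $v_t$ is the probability that $\Omega$ holds and class 1 is spoiled.

Now repeat the step once, with a test query for each class and with the archetypes in place of the sources in $\Omega$. This proves the first claim. Repeat it instead with each prototype as both source and query. The keys outside the isolated process then weigh less than $e^{\beta\theta N}$. A stored prototype weighs $e^{\beta N}$, and each other rule at most $e^{\beta(1-c)N}$, so the prototype is returned. ∎

From now on we consider one isolated class and condition on its archetype, examples and source. Call these data *regular* if all $N_u\ge cN$ and the conditional mean of $Y$ is within $R\sqrt N$ of $Nq\pi$, for both training and test queries. By Chebyshev's inequality this has probability at least $1-C/R^2-o(1)$. It therefore suffices to treat regular data for each fixed $R$, and constants may depend on $R$.

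Given the data, the queries are independent and typical with probability at least $1-Ce^{-cN}$. The $Y_u$ are independent, and each is a sum of $N_u$ independent signs with variances bounded below. The local central limit theorem [18] has two consequences.

- **(U)** Any $j$ linearly independent differences of rules, evaluated at $Y$, take prescribed values with probability at most $CN^{-j/2}$. To see this, choose $j$ coordinates on which they are independent and condition on the others.
- **(L)** Every point $y$ with $y_u\equiv N_u \pmod 2$ for all $u$ and $|y-Nq\pi|\le\sqrt N$ has probability at least $cN^{-d/2}$.

Let $B$ be a ball of radius $\delta\sqrt N$ centred at $Nq\pi+\sqrt N v$, where $v$ and $\delta>0$ are fixed and $|v|,\delta\le1/2$. Suppose that $j$ independent differences of rules vanish at its centre. Counting lattice points in (L) gives, for $1\ll\Delta\le\sqrt N$,
$$\mathbb P(Y\in B,\text{ and all }j\text{ differences have modulus}\le\Delta)\ge c\,(\Delta/\sqrt N)^j. \tag{9}$$

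**Proposition 3 (one query).** *Let $x\gg\ln^3N$. Suppose that the keys are rules, include the examples, and that those of highest quality form a symmetric set $E$. Then:*

*(a) the answer lies outside $E$ with probability at most $C/n_c$;*

*(b) for each triangle of $E$, the answer is its majority with probability at least $c/n_c$;*

*(c) the answer is neither in $E$ nor the majority of a triangle with probability at most $C\ln^3N/(x\,n_c)$.*

*Proof.* Atypical queries contribute negligibly, and we discard them.

(a) Let $j_1,j_2\ge0$ be the integer gaps between the three highest levels. The top key belongs to $E$. It outweighs all the others unless $e^{\beta j_1}\le1+Le^{-\beta j_2}$, which implies $j_1\le Le^{-\beta j_2}/\beta$. By (U), the case $j_1=0$ has probability at most $C/\sqrt N$. There are at most $C/\beta^2$ admissible pairs with $j_1\ge1$, and by (U) and Lemma 2(a) each has probability at most $C/N$. The total is at most $C(N^{-1/2}+x^{-2})$.

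(b) Take $v$ such that $\langle\cdot,v\rangle$ is maximized over $E$ exactly on the triangle $\{f,g,h\}$. For small $\delta$ and $Y\in B$, all other keys lie $c\sqrt N$ lower, so their relative weight is at most $Le^{-cx}\to0$.

If $x^2\le\sqrt N$, apply (9) to $f-g$ and $f-h$ with $\Delta=1/(10\beta)$. With probability at least $c/x^2$ the three weights are within a factor $e^{1/5}$ of one another, and the answer is their majority.

If $x^2>\sqrt N$, we use an exact tie. The Hamming distances between three binary vectors have an even sum, so one of them is even, say that between the keys $f$ and $g$. Perturb $v$ so that $f,g$ remain tied at the top and $h$ lies strictly between them and the rest of $E$, and shrink $\delta$ accordingly. Solve $\langle f-g,y\rangle=0$ for one coordinate of $y$. Because the distance is even, the solution has the required parity whenever the other coordinates do. Hence $B$ contains at least $cN^{(d-1)/2}$ admissible points of this hyperplane, of total probability at least $c/\sqrt N$. At these points the answer is $f$ where $f=g$, and $h$ elsewhere. This is $\operatorname{maj}(f,g,h)$.

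(c) Put $\Lambda=(A+1)\ln N$. Call two members of $E$ *close* if their levels differ by at most $\Lambda/\beta$, and *tied* if their levels are equal. Keys outside $E$ lie more than $\Lambda/\beta$ below all of $E$. Let $V$ be the span of the differences of close pairs. By (U),
$$\mathbb P(\dim V\ge3)\le C(\Lambda/x)^3,\qquad \mathbb P(\text{a tie, and }\dim V\ge2)\le\frac{C\Lambda}{x\sqrt N}.$$
Both are within the claimed bound. Two cases remain.

*No tie, and $\dim V\le2$.* Let $T$ be the set of keys joined to the top key by chains of close pairs. By Lemma 3, the field due to $T$ has modulus at least $N^{-A}$ times the top weight. The other keys contribute at most $LN^{-A-1}$ times that weight. So the answer is the weighted vote of $T$, and $T$ lies in a plane.

- If $|T|\le2$, the answer is a member of $T$.
- If $|T|=3$, it is a member of $T$, or a new majority of its members. In the latter case $T$ is a triangle by Lemma 2(b).
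- If $|T|=4$, write $f+f'=g+g'$. The coordinates where $f\ne f'$ split into those where $g=f$ and those where $g'=f$. On each part the vote equals $f$ throughout or $f'$ throughout, so it is a member of $T$.

*A tie, and $\dim V=1$.* Differences of rules have entries in $\{0,\pm2\}$. Hence all close pairs have the same difference up to sign, are tied, and are disjoint. Let $D$ be the support of this difference. If the top key is unpaired, it is the answer.

Otherwise let $f,g$ be the top pair. Off $D$ the answer is $f$. On $D$ every pair cancels exactly. Some member of $E$ is unpaired, since otherwise $\sum_{k\in E}k$ would vanish on $D$, contrary to Lemma 1. The highest unpaired key $h$ outweighs all the remaining ones and decides on $D$. The answer is thus $\operatorname{maj}(f,g,h)$. Every paired key equals $f$ or $g$ on $D$, so if this majority is new, Lemma 2(b) shows that $\{f,g,h\}$ is a triangle. ∎

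**Proposition 4 (three regimes).** *In the limit of Definition 4, let $x\gg\ln^3N$. The following statements hold with probability tending to one.*

*(i) Memorization. If $nt\ll n_c$, the test query is answered with a training example, and $m_t=r+o(1)$.*

*(ii) Lock-in. If $n\ll n_c\ll nt$, it is answered with the majority of three examples, and $m_t=\frac12(3r-r^3)+o(1)$, whatever $M$ is.*

*(iii) Generalization. If $n_c\ll n\ll n_c\,x/\ln^3N$, it is answered with a member of $E_t$, and $m_t=r_t+o(1)$. For $t\ge t_*$ the answer is exactly the prototype, which is a fixed point of the trained layer.*

*Without the condition on $x$, the last conclusion holds for every $t\ge1$ if $\beta\to0$ and $n\gg(1+x)^{M-1}$.*

*Proof.* By Proposition 2 we may consider the isolated process. Note first that if one key has strictly higher quality than all the others, every typical query returns it. The memory then stays unchanged through round $t$ with probability at least $1-Cnte^{-cN}$.

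(i) By Proposition 3(a), with probability $1-O(nt/n_c)$ every answer is an example.

(ii) The examples are affinely independent, so every triple of them is a triangle. While they are the only keys, Proposition 3 shows that each query independently gives a new answer with a probability $p_N$ of order $1/n_c$. A new answer is a majority of three examples with conditional probability $1-o(1)$. Since $ntp_N\to\infty$, some round contains a new answer. Since $np_N\to0$, the first such round contains only one. That answer is then the unique best key.

(iii) Suppose that the best keys after round $s<t_*$ are exactly $E_s$. By Proposition 3(b) and the lower bound on $n$, the next round produces the majority of every triangle. By Proposition 3(c) and the upper bound on $n$, it produces no other new key. The best keys are then exactly $E_{s+1}$. This step is needed only $t_*$ times, after which Maj is the unique best key. Proposition 3(a) applies to the test query.

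For the last statement, apply (9) with $v=0$ to $M-1$ independent differences of examples, taking $\Delta=\min\{\sqrt N,1/(2M\beta)\}$. With probability at least $c(1+x)^{1-M}$, the $M$ weights are within a factor $e^{1/M}<(M+1)/(M-1)$ of one another, and the answer is Maj. So Maj is stored in the first round, and it is the unique best key. ∎

**Corollary 1 (learning capacity).** *In each of the following cases, the trained layer answers the test query with the prototype, with probability tending to one.*

*(a) $K\le e^{\kappa N}$ with $\kappa<I(rq)$, for almost every fixed $\beta\ge\operatorname{artanh}(rq)$, after $t_*$ rounds with $\sqrt N\ll n\ll N/\ln^3N$.*

*(b) $K\le e^{\kappa\sqrt N}$ with any $\kappa>0$, for $\beta=b/\sqrt N$ and almost every $b>\kappa/(rq)$, after one round with $1\ll n\le N$.*

*Proof.* In both cases (2) and (3) hold. By the Borel–Cantelli lemma, almost every choice of $\beta$, or of $b$, avoids $\mathcal B_N$ for all large $N$. Apply Proposition 4. ∎

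Taking $q_0=r$ and $q_1$ close to one, part (a) covers every $\kappa<I(r^2)$ with $M+1$ real examples per class. The layer then learns the prototypes at the same exponential rate at which the untrained layer can look up an example. The prototype is the best estimate of the archetype from the $M$ stored examples, so labels for these examples would not improve the overlap.

The first rounds are fast. Inequality (6) gives $1-r_{s+1}\le\frac32(1-r_s)^2$, so after a number of rounds depending only on $r$ the error falls doubly exponentially, for as long as $3^s\le M$.

**Remark 1 (repeated keys).** Suppose that repeated answers are stored with their multiplicity. Then Proposition 4(iii) still holds for $\beta\to0$ and even $n$ with $x^2\ll n\ll n_cx/\ln^3N$. The proof needs the following changes.

- A class always has an odd number of keys, which again excludes complete cancellation.
- Multiplicities are at most $2N^2$, and are absorbed by enlarging $A$, $\mathcal B_N$ and $\Lambda$.
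- In Proposition 3(b), the region where three weights nearly agree is shifted by $O(\ln N/\beta)=o(\sqrt N)$, and still has probability at least $c/x^2$.
- In Proposition 3(c), a tied pair with unequal multiplicities may decide on $D$, but then the answer is $f$ or $g$.
- The test query returns a best key unless two are close, which has probability $O(\Lambda/x)$.

## 4 Five examples per class

For $M=5$ the recursion (5) can be carried out by hand. A rule other than an example is determined by the graph $\mathcal W_2(f)$ of the pairs that can overrule the other three examples. Its quality is
$$r(f)=\frac{15r-10r^3+3r^5}{8}-\frac{r(1-r^2)^2}{8}\,|\mathcal W_2(f)|.$$
The majority of three such rules keeps the edges present in at least two of them.

The set $E_1$ consists of the ten majorities of three examples, whose graphs are 3-cycles. Each has its own cubic Fourier term, so they are affinely independent and every triple of them is a triangle. Three edge-disjoint 3-cycles need six vertices, so at least one edge always survives. The cycles $123$, $145$, $245$ leave exactly one. Hence $E_2$ consists of the ten single edges. These are again affinely independent, and the majority of any three is the empty graph. Thus $t_*=3$.

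| Round $s$ | Best keys | $r_s$ at $r=1/2$ |
|---|---|---|
| 0 | 5 examples | 0.500 |
| 1 | 10 majorities of three | 0.688 |
| 2 | 10 rules with one overruling pair | 0.758 |
| 3 | the prototype | 0.793 |

If the same queries are answered and stored one at a time per class, within the horizon (2), the overlap stops at $0.688$.

## 5 Conclusions and outlook

We have solved the self-training of an attention layer whose initial keys are noisy examples. The results bear on both readings of the model.

**For Hopfield networks.** The limit $\exp(c\sqrt N)$ of [1] belongs to the choice of the examples as keys. With the same update rule and no labels, a network that stores its answers learns exponentially many archetypes, and their prototypes become fixed points. It does so through the three-pattern mixtures, which are usually counted as retrieval errors.

**For attention layers.** A sharp softmax selects among its own outputs, since queries of a class attend to its most accurate key. Training on those outputs can therefore lead from memorization to generalization. The same selection makes frequent updates harmful: an improved answer stored alone suppresses the keys it would need for the next improvement. The batch size separating the two outcomes is $\min(x^2,\sqrt N)$.

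The statements are asymptotic at fixed $M$, and their constants depend strongly on $M$. We have not treated even $M$, where the field of a class can vanish and other classes break the tie, and we have not proved that self-training fails beyond the load (3). Two further questions remain. The first is the growth of $t_*$, which is at least $\log_3M$ because a round at most triples the number of examples on which a key depends. The second concerns batches larger than those of Proposition 4(iii), in which rarer ties could produce a single very good key and so cause a new lock-in.

## Appendix A: The exceptional temperatures

We prove Lemma 3. After grouping equal levels and dividing by the weight of the highest uncancelled one, the sum takes the form
$$P(\beta)=\sum_{j=0}^{l}c_je^{-\beta s_j},$$
with $l<L$, integers $0=s_0<\dots<s_l\le2N$ and integers $0<|c_j|\le L$. There are at most $CN^L$ such functions. Put $A=L(L+3)$, and let $\mathcal B_N$ be the set of $\beta>0$ at which one of them has modulus below $N^{-A}$.

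Each $P$ satisfies $\prod_{j=1}^l(1+s_j^{-1}\partial_\beta)P=c_0$. Since $s_j\ge1$ and $|c_0|\ge1$, at every $\beta$ some derivative of order $k\le l$ has $|P^{(k)}|>2^{-L}$. By Rolle's theorem, each equation $P^{(k)}=\pm2^{-L}$ has fewer than $L$ real solutions. So $(0,\infty)$ splits into at most $2L^2$ intervals, on each of which $|P^{(k)}|>2^{-L}$ for one fixed $k$.

Intervals with $k=0$ contribute nothing for large $N$. On the others we use the sublevel estimate [19]: if $|P^{(k)}|\ge\lambda$ on an interval and $k\ge1$, the subset where $|P|\le\delta$ has measure at most $C_k(\delta/\lambda)^{1/k}$. Summing over intervals and functions gives
$$|\mathcal B_N|\le CN^L\,N^{-A/L}=CN^{-3}.\qquad∎$$
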